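\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\mathop{\rm conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \bf The Price of Local Information in}

\vspace{5pt}

{\Large \bf Concave Relative Optimization Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study relative optimization problems in which a concave utility function is known precisely, but only within a fixed distance of the visited states, and the cost of a move is its length in a Banach space of dimension at least two. We determine the supremum of the shares of the full information profit that deterministic methods can guarantee. It is an explicit geometric constant of the dual unit ball. Each smaller positive share is guaranteed by a descent method that converges to a relatively optimal state. No method, even a randomized one, guarantees more than one half. The constant equals one half for Hilbert spaces and, in dimension at least three, only for them. We also characterize the norms that admit a positive share, with or without randomization. The constant is zero for polyhedral norms, and we compute it for $\ell_m$ and $L_m[0,1]$, $1<m<\infty$.
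\end{abstract}

\section{Introduction}\label{sc:1}

A decision maker often knows the utility of a state only when this state is close to the current one, and has to pay for each change of state. Konnov \cite{Kon19,Kon20} proposed to treat such situations as relative optimization problems. A state is relatively optimal if no move within its trust region is profitable. The paper \cite{Kon20} gives conditions under which such a state can be approached from a given starting point by profitable moves. Related processes occur in Ekeland's principle \cite{Eke74} and in the models with costs to move of Attouch and Soubeyran \cite{AS11}.

The results of \cite{Kon20} show that the trajectory makes no loss. They do not say how much of the available profit it collects. This question is essential even for a concave utility function. A decision maker with full information goes straight to the best state. One with local information discovers the way gradually, and the costs of the detours cannot be recovered.

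In this paper we answer the question for concave utilities with precise local estimates, when the cost is the norm of a Banach space $E$ with $\dim E\ge2$. We introduce a geometric constant $\sigma(E)$ and prove the following.
\begin{enumerate}
\item[(a)] The supremum of the shares of the full information profit guaranteed by deterministic methods is $\sigma(E)$, whatever the radius of the trust regions. It is approached by a method that has no memory and never makes a losing move (Theorems \ref{thm:1} and \ref{thm:2}).
\item[(b)] No randomized method guarantees more than $1/2$. A positive share is possible, with or without randomization, if and only if the Bregman distance of the norm is symmetric up to a constant factor on the unit sphere (Theorems \ref{thm:3} and \ref{thm:4}).
\item[(c)] In each Hilbert space the greedy method guarantees $1/2$. If $\dim E\ge3$, the equality $\sigma(E)=1/2$ characterizes Hilbert spaces (Theorem \ref{thm:5}).
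\end{enumerate}
We also give a version of the guarantee for inexact estimates of Lipschitz utilities.

The greedy method is not new. It is the local minimization scheme of Efendiev and Mielke \cite{EM06} with a fixed energy, and it is close to the ball-proximal method \cite{GLRR25,GR25}. Those works study convergence rather than the share of profit. The closest comparisons with full information come from chasing convex functions \cite{CGW18,Sel20}. There each function is revealed globally and total costs are compared. The competitive ratios grow with the dimension unless the functions satisfy additional conditions; see \cite{AGG20,HYJZ26}. A bound on a ratio of costs gives no share of the profit, which is a difference of utility and cost. We are not aware of earlier results on this share.

\section{Basic Problem Formulations}\label{sc:2}

Throughout, $E$ is a real Banach space with $\dim E\ge2$, and $r>0$ is fixed. We take the model of \cite{Kon20} with state set $X$, starting state $x^0\in X$, utility $u$, move costs $c$ and trust regions $D(x)$. The estimate of $u(y)$ available at $x$ is $\varphi(x,y)$.

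\medskip\noindent
{\bf (A1)} {\em The set $X\subseteq E$ is closed and convex. The function $u:X\to\mathbb R$ is concave and continuous, $u^*=\sup_Xu<+\infty$, and
$$c(x,y)=\|y-x\|,\qquad D(x)=\{y\in X \mid \|y-x\|\le r\}.$$}

\noindent
{\bf (A2)} {\em $\varphi(x,y)=u(y)$ for all $x\in X$ and $y\in D(x)$.}
\medskip

The profit of a move $(x\to y)$ is
$$\pi(x,y)=u(y)-u(x)-c(x,y).$$
A {\em feasible trajectory} is a sequence $\{z^k\}$ with $z^0=x^0$ and $z^{k+1}\in D(z^k)$. A finite trajectory is continued by repeating its last point. Under {\bf (A2)} the two problems of \cite{Kon20} read as follows.

\medskip\noindent
{\bf Problem (P1)} {\em Find $x^*\in X$ with $\pi(x^*,y)\le0$ for all $y\in D(x^*)$.}

\medskip\noindent
{\bf Problem (P2)} {\em Find a feasible trajectory whose moves have non-negative profits and whose last point, or limit points, solve {\bf (P1)}.}
\medskip

We define the profit of a trajectory and the full information profit by
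$$P=\sup_{N\ge0}\sum_{k=0}^{N-1}\pi(z^k,z^{k+1}),\qquad P^*=G(x^0),\quad\mbox{where}\quad G(x)=\sup_{y\in X}\pi(x,y).$$
For a solution of {\bf (P2)}, $P$ is simply the total profit. Other trajectories are allowed to stop at their best moment, which only strengthens our upper bounds. We have the identity
\begin{equation}\label{eq:id}
\pi(x,y)=\pi(x,x')+\pi(x',y)+[c(x,x')+c(x',y)-c(x,y)].
\end{equation}
The bracket is non-negative, hence $0\le P\le P^*$. On the other hand, short moves along the segment $[x^0,y]$ collect exactly $\pi(x^0,y)$.

A {\em deterministic local method} is any rule that chooses $z^{k+1}\in D(z^k)$ from the points $z^i$, the sets $D(z^i)$ and the functions $\varphi(z^i,\cdot)$ on these sets, $i\le k$. It may make losing moves, and its computations are not restricted. It {\em guarantees the share} $\rho$ if $P\ge\rho P^*$ for all $X$, $u$, $x^0$ satisfying {\bf (A1)}--{\bf (A2)}. A {\em randomized local method} is a random choice of a deterministic one, independent of the data and such that $P$ is measurable. Its guarantee refers to the expectation of $P$.

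\medskip\noindent
{\bf Problem (P3)} {\em Find the supremum of the shares guaranteed by local methods.}

\begin{example}\label{ex:1}
{\em The threshold descent method of \cite{Kon20} initially accepts any move whose profit exceeds a threshold $\delta_1$. Let $E$ be the Euclidean plane, $X=E$, $r=1$, $x^0=0$, $u(x)=\min\{2x_1,T\}$ and $\delta_1<1/2$. The method may repeat moves of length $1$ with first coordinate $1/2+\delta_1$ until $u$ is close to $T$. Then $P/P^*\to4\delta_1/(1+2\delta_1)$ as $T\to\infty$. Thus a solution of {\bf (P2)} may waste almost all the profit.}
\end{example}

\section{Two Constants of the Cost Norm}\label{sc:3}

Let $B$ be the closed unit ball of $E^*$. For $p\in E^*\setminus B$ we denote by
$$Q(p)=\{q\in B\mid [p,q)\cap B=\emptyset\}$$
the part of $B$ visible from $p$, and set
\begin{equation}\label{eq:sigma}
\sigma(E)=\inf\{t\in(0,1]\mid (1-t)p+t\bar q\in B\ \mbox{for some}\ p\notin B,\ \bar q\in\conv Q(p)\}.
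\end{equation}
Thus $\sigma=\sigma(E)$ shows how early a segment from $p$ to an average of visible points can enter $B$.

We will use three facts about visibility. Clearly, $p/\|p\|\in Q(p)$. Next, for $w\in E$,
\begin{equation}\label{eq:vis}
q\in B,\quad \|w\|=\ip qw<\ip pw\quad\Longrightarrow\quad q\in Q(p).
\end{equation}
Finally, for $q\in Q(p)$ and $H>0$,
\begin{equation}\label{eq:H}
\sup_{y\in E}\big[\min\{\ip py,\,H+\ip qy\}-\|y\|\big]=H.
\end{equation}
Indeed, by the minimax theorem the left-hand side is the minimum of $\theta H$ over all $\theta\in[0,1]$ with $(1-\theta)p+\theta q\in B$.

We call $(v,q)\in E\times E^*$ a {\em norming pair} if $\|v\|=\|q\|=\ip qv=1$. Let $\kappa=\kappa(E)\ge1$ be the least number such that
\begin{equation}\label{eq:kappa}
1-\ip{q'}{v}\le\kappa\,(1-\ip q{v'})
\end{equation}
for all norming pairs $(v,q)$ and $(v',q')$. We set $\kappa=\infty$ if there is no such number. The two differences in (\ref{eq:kappa}) are the Bregman distances of the norm between $v$ and $v'$, so $1/\kappa$ is an analogue of the symmetry coefficient of \cite{BBT17}. Conditions of this kind, and power estimates like the one in Lemma \ref{lm:2}, are known from the study of the engulfing property \cite{FM02} and of hyperbolic convex domains \cite{Ben03}.

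\begin{lemma}\label{lm:1}
Let $0<s\le1/4$ and $\kappa>s^{-2}$. Then there are $p\notin B$, $q_1,q_2\in Q(p)$ and $\alpha_1,\alpha_2>0$ such that
$$\alpha_1+\alpha_2\le3s,\qquad p+\alpha_1(q_1-p)+\alpha_2(q_2-p)\in B.$$
In particular, $\sigma\le3s$. Hence $\sigma>0$ implies $\kappa<\infty$.
\end{lemma}
{\bf Proof.} Take norming pairs with $1-\ip q{v'}<s^2\delta$, where $\delta=1-\ip{q'}v\in(0,2]$. Set
$$e=q+s(q-q'),\qquad N=\|e\|,\qquad L=1-(1+s)s^2\delta\in(0,1).$$
Then $N\ge\ip ev=1+s\delta$ and $\ip e{v'}>L$. Put $p=e/L$, $q_1=q'$ and $q_2=e/N$. We have $q_1\in Q(p)$ by (\ref{eq:vis}), and $q_2=p/\|p\|\in Q(p)$. Besides, $e=(1-\beta)p+\beta q_2$, where
$$0<\beta=\frac{N(1-L)}{N-L}\le\frac{N(1-L)}{N-1}\le(1+s\delta)(1+s)s\le2(1+s)s.$$
Since $q=(e+sq_1)/(1+s)\in B$, we can take $\alpha_1=s/(1+s)$ and $\alpha_2=\beta/(1+s)$.
\QED

\begin{lemma}\label{lm:2}
If $\kappa<\infty$, then $E$ is smooth and uniformly convex. Hence $E$ is reflexive, and $E^*$ is smooth and strictly convex.
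\end{lemma}
{\bf Proof.} Let $0<\|x\|\le1$, let $(x/\|x\|,q)$ be a norming pair, and let $e$ be a unit vector with $\ip qe=0$. The function $\psi(t)=\|x+te\|-\|x\|$ is convex and non-negative. At a point $t>0$ of its differentiability, apply (\ref{eq:kappa}) in both orders to the normalized vectors $x$ and $x+te$. This gives
$$\frac{\|x\|}{\kappa\|x+te\|}\,\psi(t)\le t\psi'(t)-\psi(t)\le\kappa\psi(t).$$
Dividing the left inequality by $t$ and letting $t\to0$, we get $\psi'(0+)=0$. Hence each norming functional of $x$ vanishes on $\ker q$ and coincides with $q$. So $E$ is smooth.

By the right inequality, $\psi(t)/t^{1+\kappa}$ does not increase. Since $\psi(3)\ge1$, we have $\psi(t)\ge(t/3)^{1+\kappa}$ for $0\le t\le3$. Now take unit vectors $v\ne w$ and a point $x\in[v,w]$ of least norm on the line through them. If $x\neq0$, its norming functional vanishes at $w-v$. Therefore $1-\|x\|\ge(\|v-w\|/6)^{1+\kappa}$, which also holds if $x=0$. Since $\|(v+w)/2\|\le(1+\|x\|)/2$, the space is uniformly convex. The rest follows from the Milman--Pettis theorem and the duality between smoothness and strict convexity.
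\QED

In a smooth space we write $Jw$ for the norming functional of $w\ne0$.

\section{The Basic Method and Its Convergence}\label{sc:4}

In this section we suppose that $0<\rho<\sigma$. For $x\in X$ let
$$Z(x)=\{z\in X\mid\|z-x\|=r,\ \pi(x,z)>0\}$$
be the set of profitable exits from the trust region. If it is nonempty, we define
$$d(x,y)=\sup_{z\in Z(x)}[c(x,y)+c(y,z)-c(x,z)],\qquad \Theta(x,y)=(1-\rho)\pi(x,y)-\rho\,d(x,y).$$
Thus $d(x,y)\ge0$ is the largest detour caused by visiting $y$ on the way to a profitable exit. These quantities are known at $x$, and $\Theta(x,x)=0$. We can now state the detour descent method.

\medskip\noindent
{\bf Method (DDM).} Set $z^0=x^0$. For $k=0,1,\ldots$ do the following.
\begin{enumerate}
\item[(i)] If $\pi(z^k,\cdot)$ attains its maximum over $D(z^k)$ at a point $y$ with $\|y-z^k\|<r$, set $z^{k+1}=y$ and stop.
\item[(ii)] Otherwise, take a maximizer of $\Theta(z^k,\cdot)$ over $D(z^k)$ as $z^{k+1}$.
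\end{enumerate}

The space $E$ is reflexive by Lemmas \ref{lm:1} and \ref{lm:2}, and both functions are concave and continuous. Hence the maxima are attained. In case (ii) the maximum of $\pi(z^k,\cdot)$ is positive and is attained on $Z(z^k)$.

The key point is that the penalty for detours cannot stop the process.

\begin{lemma}\label{lm:3}
Let {\bf (A1)} hold and $0<\rho<\sigma$. For each $\gamma>0$ there is $\eta>0$, depending only on $E$, $r$, $\rho$ and $\gamma$, with the following property. If $\pi(x,z)\ge\gamma$ for some $z\in Z(x)$, then $\Theta(x,y)>\eta$ for some $y\in D(x)$.
\end{lemma}
{\bf Proof.} After a shift and a change of scale we may take $x=0$, $u(0)=0$ and $r=1$. Fix $\rho'\in(\rho,\sigma)$ and set
$$\nu=\frac\gamma2,\quad M=\frac{1+\rho}{1-\rho},\quad m=\frac{(\rho'-\rho)\nu}{1+\nu},\quad\beta=\frac m{2M},\quad t=\frac{\beta}{4M+4}.$$
Choose $\eta>0$ with $\eta/(1-\rho)\le\min\{\nu,\beta/4\}$ and $\eta<tm/2$. Suppose that $\Theta(0,\cdot)\le\eta$ on $D(0)$.

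\textit{Step 1: Reduction to an affine utility.}\\
We have $\Theta(0,y)=(1-\rho)u(y)-\|y\|-\rho\Psi(y)$, where the function
$$\Psi(y)=\sup_{z\in Z(0)}\|z-y\|-1$$
is convex and $1$-Lipschitz on $E$, and $\Psi(0)=0$. By the Hahn--Banach sandwich theorem there are $p\in E^*$ and $\alpha\in\mathbb R$ such that $u(y)\le\ip py+\alpha$ on $D(0)$ and
\begin{equation}\label{eq:sand}
(1-\rho)(\ip py+\alpha)\le\|y\|+\rho\Psi(y)+\eta\qquad\forall y\in E.
\end{equation}
It follows that $0\le\alpha\le\eta/(1-\rho)$ and $1+\nu\le\|p\|\le M$. Put $p'=(1+\beta)p$. Then $1+\nu\le\|p'\|\le2M$ and
\begin{equation}\label{eq:exit}
\ip{p'}z\ge(1+\beta)(1-\beta/4)\ge1+\beta/2\qquad\forall z\in Z(0).
\end{equation}

\textit{Step 2: Choice of a direction.}\\
By (\ref{eq:sigma}) the convex set $(1-\rho')p'+\rho'\conv Q(p')$ does not meet $B$. Separation and reflexivity give a unit vector $v\in E$ with
$$(1-\rho')\ip{p'}v+\rho'\ip qv\ge1\qquad\forall q\in Q(p').$$
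The choice $q=p'/\|p'\|$ yields $\ip{p'}v\ge1+\rho'\nu/(1+\nu)$. Adding these two inequalities with weights $\rho/\rho'$ and $1-\rho/\rho'$, we obtain
\begin{equation}\label{eq:dir}
(1-\rho)\ip{p'}v+\rho\ip qv\ge1+m\qquad\forall q\in Q(p').
\end{equation}

\textit{Step 3: Estimate of the detour.}\\
Take $z\in Z(0)$ and $w=z-tv$. By (\ref{eq:exit}),
$$\ip{p'}w\ge1+\beta/2-2Mt>1+t\ge\|w\|,$$
so $q=Jw$ belongs to $Q(p')$ by (\ref{eq:vis}). Also $\|w\|=\ip q{z-tv}\le1-t\ip qv$. Hence (\ref{eq:dir}) gives
$$\rho\Psi(tv)\le t\,[(1-\rho)\ip{p'}v-1-m].$$
Setting $y=tv$ in (\ref{eq:sand}), we get $tm\le t\beta(1-\rho)\ip pv+\eta\le tm/2+\eta$. This contradicts the choice of $\eta$.
\QED

\begin{theorem}\label{thm:1}
Let {\bf (A1)}--{\bf (A2)} hold and $0<\rho<\sigma(E)$. Then the trajectory of Method (DDM) has finite length, converges to a solution of {\bf (P1)}, solves {\bf (P2)}, and satisfies $P\ge\rho P^*$.
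\end{theorem}
{\bf Proof.} If $x,y\in X$ and $\|y-x\|\ge r$, concavity gives
\begin{equation}\label{eq:ray}
\pi(x,z)\ge\frac{r\,\pi(x,y)}{\|y-x\|}\quad\mbox{for}\quad z=x+r\frac{y-x}{\|y-x\|}.
\end{equation}

\textit{Step 1: Each move $(x\to x')$ of the method has non-negative profit, and}
\begin{equation}\label{eq:acc}
\pi(x,x')\ge\rho\,[G(x)-G(x')].
\end{equation}
In case (i), $x'$ is a local, hence global, maximizer of $\pi(x,\cdot)$ on $X$. So $\pi(x,x')=G(x)\ge0$, and $G(x')=0$ by (\ref{eq:id}).

In case (ii), $\pi(x,x')\ge\Theta(x,x')\ge0$. The value $G(x)$ is the supremum of $\pi(x,y)$ over $y\in X$ with $\|y-x\|\ge r$ and $\pi(x,y)>0$. For such $y$, the point $z$ in (\ref{eq:ray}) belongs to $Z(x)\cap[x,y]$. Therefore
\begin{equation}\label{eq:det}
c(x,x')+c(x',y)-c(x,y)\le c(x,x')+c(x',z)-c(x,z)\le d(x,x').
\end{equation}
Since $\rho\,d(x,x')\le(1-\rho)\pi(x,x')$, identity (\ref{eq:id}) gives $\pi(x,y)\le\pi(x,x')/\rho+G(x')$, as required.

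\textit{Step 2: The trajectory converges, and $G(z^k)\to0$.}\\
This is clear if the method stops. Otherwise, put $U=u^*-u(x^0)$. The profits are non-negative, so their sum and the length of the trajectory are both at most $U$. Hence $z^k\to\bar x\in X$ and $\Theta(z^k,z^{k+1})\to0$. By Lemma \ref{lm:3},
$$\gamma_k=\max_{y\in D(z^k)}\pi(z^k,y)\to0.$$
If $\pi(z^k,y)>0$, then $\|y-z^k\|\le U$. So (\ref{eq:ray}) gives $G(z^k)\le\gamma_k\max\{1,U/r\}\to0$.

\textit{Step 3: Conclusion.}\\
By continuity the limit $\bar x$ satisfies $\pi(\bar x,y)\le0$ for all $y\in X$. Summing (\ref{eq:acc}) gives $P\ge\rho\,G(x^0)$.
\QED

\section{Bounds for Arbitrary Methods}\label{sc:5}

In this section $X=E$ and $x^0=0$. We call a function $g(x)=H+\ip qx$ with $H>0$ and $q\in B$ a {\em wall}. We will cut a utility function off by a wall that cannot be seen from a distance.

\begin{lemma}\label{lm:4}
Let $h:E\to\mathbb R$ be concave and $K$-Lipschitz with $h(0)=0$, let $T>0$, and put $R=(K+1)r$. Let $\{z^k\}$ be the trajectory of a deterministic local method for the utility $\min\{h,T\}$. For a wall $g$ set
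$$I(g)=\{k\mid h(z^i)\le g(z^i)\ \mbox{for all}\ i\le k\}.$$
Then the profit of this method for $u=\min\{h,g,T\}$ satisfies
$$P\le R+\sup_{k\in I(g)}[h(z^k)-\|z^k\|].$$
\end{lemma}
{\bf Proof.} The function $\tilde g=\min\{g,T\}$ is $1$-Lipschitz. Let $n\le\infty$ be the first index with $\tilde g(z^n)-h(z^n)<R$. For $k<n$ we have $h\le\tilde g$ on $D(z^k)$, so both utilities coincide with $h$ there. Hence the method produces the same points $z^k$, $k\le n$, for $u$. These indices belong to $I(g)$, and the profit collected up to $z^k$ is at most $h(z^k)-\|z^k\|$. If $n<\infty$, any later moves ending at a point $y$ add at most
$$\tilde g(y)-\|y-z^n\|-h(z^n)\le\tilde g(z^n)-h(z^n)<R.$$
\QED

The number $T$ serves only to make $u$ bounded above. Given $p\notin B$ and points $q_i\in Q(p)$, we will write
$$\Pi(x)=\ip px-\|x\|,\qquad a_i(x)=\ip{p-q_i}x.$$
Note that $\Pi\le\sum_i\alpha_ia_i$ whenever $p+\sum_i\alpha_i(q_i-p)\in B$. In particular, $\Pi\le a_i$.

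\begin{theorem}\label{thm:2}
For the problems satisfying {\bf (A1)}--{\bf (A2)}, the supremum of the shares guaranteed by deterministic local methods equals $\sigma(E)$.
\end{theorem}
{\bf Proof.} Staying at $x^0$ guarantees the share $0$. In view of Theorem \ref{thm:1}, only the upper bound is needed. Let $(1-t)p+t\bar q\in B$, where $t\in(0,1]$ and $\bar q$ is a convex combination of $q_1,\ldots,q_n\in Q(p)$. Then $\Pi\le t\max_ia_i$.

Take $h=\ip p\cdot$ and the walls $g_i=H+\ip{q_i}\cdot$. By (\ref{eq:H}), for large $T$ each utility $\min\{h,g_i,T\}$ has $P^*\ge H-1$. Given a method, the sets $I(g_i)$ are nested. Choose $i$ with the smallest one. For $k\in I(g_i)$ we have $a_j(z^k)\le H$ for all $j$, hence $\Pi(z^k)\le tH$. Lemma \ref{lm:4} gives $P\le tH+R$ for the $i$-th utility. It remains to let $H\to\infty$ and take the infimum over $t$.
\QED

For randomized methods we need one more geometric fact.

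\begin{lemma}\label{lm:5}
Let $\kappa<\infty$ and $\theta>1$. Then there are $p\notin B$ and $q_1,q_2\in Q(p)$ such that
$$\frac1{a_1(x)}+\frac1{a_2(x)}\le\frac{\theta}{\Pi(x)}\quad\mbox{whenever}\quad\Pi(x)>0.$$
\end{lemma}
{\bf Proof.} Take the section of $B$ by a two-dimensional subspace. By Lemma \ref{lm:2}, in suitable affine coordinates a part of its lower boundary is the graph of a strictly convex $C^1$ function $\Phi$ on $[-1,1]$. For $\xi_1<\xi_2$ let $q_i=(\xi_i,\Phi(\xi_i))$, and let $p$ be the intersection of the tangents at these points. Then $q_1,q_2\in Q(p)$. We give the point $p+\alpha_1(q_1-p)+\alpha_2(q_2-p)$ the coordinates $(\alpha_1,\alpha_2)$. The parabolic arc with these tangents at $q_1$ and $q_2$ consists of the points $((1-s)^2,s^2)$, $0\le s\le1$.

\textit{Step 1: For each $\omega>0$ one can choose $\xi_1,\xi_2$ so that each point of this arc differs from a point of $B$ by at most $\omega$ in both coordinates.}\\
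Suppose first that $\Phi(\xi)-M\xi^2$ is concave on $[-1/2,1/2]$ for some $M$. Then $\Phi'$ is Lipschitz and increasing there, so $\Phi''(\xi_0)>0$ exists at some point. As $\tau\to0$, the functions
$$\tau^{-2}[\Phi(\xi_0+\tau\xi)-\Phi(\xi_0)-\tau\xi\Phi'(\xi_0)]$$
converge to $\Phi''(\xi_0)\xi^2/2$ in $C^1[-1,1]$. The coordinates $\alpha_i$ are affinely invariant, so we can take $\xi_{1,2}=\xi_0\mp\tau$ with small $\tau$.

Otherwise, for each $M$ the least concave majorant of $\Phi(\xi)-M\xi^2$ on $[-1,1]$ exceeds this function at some point of $[-1/2,1/2]$. Hence there is a parabola with leading coefficient $M$ that lies above $\Phi$ on $[-1,1]$ and meets it at two points $\xi_1<\xi_2$ surrounding that point. Comparison at their midpoint gives $M(\xi_2-\xi_1)^2/4\le\max\Phi-\min\Phi$. For large $M$ both points therefore lie in $(-1,1)$ and are points of tangency. The arc between them lies between the graph and the chord, hence in $B$.

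\textit{Step 2: The required inequality.}\\
Let $\Pi(x)>0$, so that $a_1,a_2>0$ at $x$. Put $s=a_1/(a_1+a_2)$. Step 1 gives $\Pi\le[s(1-s)+\omega](a_1+a_2)$. Together with $\Pi\le\min\{a_1,a_2\}$ this yields
$$\Pi\Big(\frac1{a_1}+\frac1{a_2}\Big)\le1+\min\Big\{\frac\omega{s(1-s)},\,4s(1-s)\Big\}\le1+2\sqrt\omega,$$
which is at most $\theta$ for small $\omega$.
\QED

\begin{theorem}\label{thm:3}
For the problems satisfying {\bf (A1)}--{\bf (A2)}, no randomized local method guarantees a share greater than $1/2$. If $\kappa(E)=\infty$, no randomized local method guarantees a positive share.
\end{theorem}
{\bf Proof.} We use the averaging argument of Yao \cite{Yao77}. If a fixed finite family of utilities with positive weights $\omega$ satisfies $\sum\omega P\le\lambda\sum\omega P^*$ for every deterministic method, and $\sum\omega P^*>0$, then no randomized method guarantees more than $\lambda$.

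\textit{Case 1: $\kappa<\infty$.}\\
Take $\theta>1$ and $p,q_1,q_2$ from Lemma \ref{lm:5}. Let $h=\ip p\cdot$. For $i=1,2$ and $j=1,\ldots,N$ take the wall $g_{ij}=j+\ip{q_i}\cdot$ with weight $\omega_j=1/(j(j+1))$. Such weights are customary in online search; cf.\ \cite{EFKT01}. By (\ref{eq:H}), for large $T$ the utility $\min\{h,g_{ij},T\}$ has $j-1\le P^*_{ij}\le j$. Hence
$$\sum_{i,j}\omega_jP^*_{ij}=2\ln N+O(1).$$
Fix a deterministic method and put $S_{ij}=\sup\{\Pi(z^k)\mid k\in I(g_{ij})\}\in[0,N]$. Let $y>0$ be less than some $S_{ij}$, and let $k$ be the first index with $\Pi(z^k)>y$. Each pair with $S_{ij}>y$ has $k\in I(g_{ij})$, and so $j\ge a_i(z^k)$. Since $\sum_{j\ge a}\omega_j\le1/a$, the total weight of these pairs is at most
$$1/a_1(z^k)+1/a_2(z^k)\le\theta/y.$$
It is also at most $2$. Integration over $y\in(0,N)$ and Lemma \ref{lm:4} give
$$\sum_{i,j}\omega_jP_{ij}\le2R+2+\theta\ln N.$$
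Now let $N\to\infty$ and then $\theta\to1$.

\textit{Case 2: $\kappa=\infty$.}\\
Fix integers $L,N\ge2$, and put $\epsilon=L^{-N}/2$ and $t=L^{-2N}/4$. Take $p,q_1,q_2$ from Lemma \ref{lm:1} with $s=t/3$. The triangle spanned by $q_1$, $q_2$ and the point given by that lemma lies in $B$. Hence
\begin{equation}\label{eq:tri}
p+\beta_1(q_1-p)+\beta_2(q_2-p)\in B\quad\mbox{if}\quad\beta_1,\beta_2\ge t,\quad\beta_1+\beta_2\le1.
\end{equation}
For integers $|m|\le N$ let $\Lambda_m=L^ma_1+L^{-m}a_2$, and let $F=\min_m\Lambda_m$. By (\ref{eq:tri}), each functional $p-\epsilon\Lambda_m$ belongs to $B$, so $\Pi\le\epsilon F$. For $H>0$ and $1\le i,j\le N$ define
$$h=\ip p\cdot+\epsilon F,\qquad g_{ij}=\ip p\cdot+\epsilon\,(HL^{i+j}-\Lambda_{j-i}).$$
Then each $g_{ij}$ is a wall, and $h(x)-\|x\|\le2\epsilon F(x)$.

We first estimate $P^*_{ij}$. By (\ref{eq:H}) with $H=1$ there is $w_1\in E$ with $\Pi(w_1)>1/2$ and $\|w_1\|-\ip{q_1}{w_1}<1/2$. At this point $a_1,a_2>0$ and $a_1\le2\Pi\le2t(a_1+a_2)$, hence $a_1\le4ta_2$. Similarly, there is $w_2$ at which $\Pi>0$ and $0<a_2\le4ta_1$. Since $4t=L^{-2N}$, some non-negative combination $y$ of $w_1$ and $w_2$ satisfies
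$$a_1(y)=HL^{2i}/4,\qquad a_2(y)=HL^{2j}/4.$$
We have $\Pi(y)\ge0$ and $F(y)=\Lambda_{j-i}(y)=HL^{i+j}/2$. So $P^*_{ij}\ge\epsilon HL^{i+j}/2$ for all $i,j$ if $T$ is large.

Now fix a deterministic method. Call $(i,j)$ {\em successful at time} $k$ if $k\in I(g_{ij})$ and $F(z^k)>2HL^{i+j-1}$. In this case put
$$b_1=a_1(z^k)/(HL^{2i}),\qquad b_2=a_2(z^k)/(HL^{2j}).$$
The inequality $h(z^k)\le g_{ij}(z^k)$ gives $b_1+b_2<1$. The inequalities $\Lambda_{j-i\pm1}\ge F$ give $Lb_1+b_2/L>2/L$ and $b_1/L+Lb_2>2/L$. Hence $b_1,b_2>L^{-2}$, that is,
$$a_1(z^k)>HL^{2i-2},\qquad a_2(z^k)>HL^{2j-2}.$$
If $(i',j')$ is successful at a time $k'\ge k$, then $k\in I(g_{i'j'})$, and so
$$a_1(z^k)/(HL^{2i'})+a_2(z^k)/(HL^{2j'})<1.$$
Therefore $i\le i'$ and $j\le j'$. Thus the successful pairs form a chain, and there are fewer than $2N$ of them. For each other pair Lemma \ref{lm:4} gives $P_{ij}\le R+4\epsilon HL^{i+j-1}$. It follows that
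$$\frac1{N^2}\sum_{i,j}\frac{P_{ij}}{P^*_{ij}}\le\frac2N+\frac8L+\frac{2R}{\epsilon H}.$$
Here $R$ does not depend on $H$. We take the weights $1/P^*_{ij}$, let $H\to\infty$, and then let $L,N\to\infty$.
\QED

\section{Discussion of Conditions and Modifications}\label{sc:6}

We first examine the simplest rule, which ignores detours.

\medskip\noindent
{\bf Method (GM).} Set $z^0=x^0$. Take a maximizer of $\pi(z^k,\cdot)$ over $D(z^k)$ as $z^{k+1}$. Stop after the first move shorter than $r$.

\begin{proposition}\label{pro:1}
Let {\bf (A1)}--{\bf (A2)} hold and $\kappa<\infty$. Then Method (GM) stops at a solution of {\bf (P1)} after at most $1+(u^*-u(x^0))/r$ moves, and $P\ge P^*/(1+\kappa)$.
\end{proposition}
{\bf Proof.} The maximizers exist by Lemma \ref{lm:2}. A move of length $r$ raises $u$ by at least $r$, and the last move is as in case (i) of (DDM). So it suffices to prove that
\begin{equation}\label{eq:gm}
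\pi(x,y)\le(1+\kappa)\pi(x,x')+G(x')\qquad\forall y\in X
\end{equation}
for a move $x'=x+rv$ with $\|v\|=1$. By the Lagrange multiplier rule, $x'$ maximizes $u(y)-\mu\|y-x\|$ over $X$ for some $\mu\ge1$. Hence
\begin{equation}\label{eq:sup}
u(y)\le u(x')+\mu\ip{Jv}{y-x'}\qquad\forall y\in X.
\end{equation}
The choice $y=x$ gives $\pi(x,x')\ge(\mu-1)r$.

Let $s=\|y-x'\|$. If $s\le\kappa r$, then $\|y-x\|\le(1+\kappa)r$, and (\ref{eq:gm}) follows from the choice of $x'$ and (\ref{eq:ray}). Otherwise put $w=(y-x')/s$. Since $\|y-x\|\ge s+r\ip{Jw}v$, relations (\ref{eq:kappa}) and (\ref{eq:sup}) give
$$r+s-\|y-x\|\le r(1-\ip{Jw}v)\le\kappa r\mu(1-\ip{Jv}w)\le\kappa r\,[\mu-1-\pi(x',y)/s].$$
By (\ref{eq:id}), $\pi(x,y)\le(1+\kappa)\pi(x,x')+(1-\kappa r/s)\pi(x',y)$. This implies (\ref{eq:gm}) because $G\ge0$.
\QED

\begin{theorem}\label{thm:4}
For each Banach space $E$ with $\dim E\ge2$,
$$\frac1{1+\kappa(E)}\le\sigma(E)\le\min\Big\{\frac12,\ \frac3{\sqrt{\kappa(E)}}\Big\}.$$
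For the problems satisfying {\bf (A1)}--{\bf (A2)}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\kappa(E)<\infty$;
\item[(ii)] some deterministic local method guarantees a positive share;
\item[(iii)] some randomized local method guarantees a positive share.
\end{enumerate}
\end{theorem}
{\bf Proof.} The lower bound follows from Proposition \ref{pro:1} and Theorem \ref{thm:2}. Theorems \ref{thm:2} and \ref{thm:3} give $\sigma\le1/2$. The bound $3/\sqrt\kappa$ follows from this if $\kappa\le16$, and from Lemma \ref{lm:1} otherwise. Proposition \ref{pro:1} and Theorem \ref{thm:3} give the equivalence.
\QED

We next find the best norms. No smoothness is assumed in the following statement.

\begin{theorem}\label{thm:5}
If $E$ is a Hilbert space with $\dim E\ge2$, then $\sigma(E)=1/2$, and under {\bf (A1)}--{\bf (A2)} Method (GM) guarantees this share. Conversely, if $\dim E\ge3$ and $\sigma(E)=1/2$, then the norm of $E$ comes from an inner product.
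\end{theorem}
{\bf Proof.} In a Hilbert space $\kappa=1$, which gives the first assertion. Conversely, let $\sigma=1/2$, and let $K$ be the section of $B$ by a three-dimensional subspace. By the parallelogram criterion it suffices to show that $K$ is an ellipsoid. By Lemmas \ref{lm:1} and \ref{lm:2}, its boundary is locally the graph of a strictly convex $C^1$ function $\Phi$ on a disc in $\mathbb R^2$, with $K$ above the graph. A boundary point is visible from every other point of its tangent plane.

\textit{Step 1: The function $\Phi$ has a locally Lipschitz Hessian.}\\
Let $\psi(s)=\Phi(\xi+se)$, $|s|\le\tau$, where $e$ is a unit vector. The tangents to the graph of $\psi$ at $\pm\tau$ meet at a point $p$ whose depth below the chord is at most $\tau[\psi'(\tau)-\psi'(-\tau)]/2$. The point of the graph at $s=0$ has the form $(1-t)p+t\bar q$ with $\bar q$ on the chord, and $t\ge1/2$ by (\ref{eq:sigma}). Hence
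$$\frac{\psi(\tau)+\psi(-\tau)}2-\psi(0)\le\frac\tau4\,[\psi'(\tau)-\psi'(-\tau)].$$
This inequality is linear in $\Phi$ and invariant under shifts. So it holds for the mollifications of $\Phi$ on a smaller disc. For them, Taylor expansion in $\tau$ gives $\psi^{(4)}\ge0$.

Thus, along each line, the second derivative of a mollification is non-negative and convex. Its integral is at most twice a local Lipschitz constant of $\Phi$. A non-negative convex function with a given bound on its integral has uniformly bounded values and slopes on each smaller interval. Therefore the second and third directional derivatives of the mollifications are locally uniformly bounded. By polarization so are all their second and third derivatives, and the claim follows.

\textit{Step 2: At each point where $A=\nabla^2\Phi$ is positive definite and differentiable, there is $b\in\mathbb R^2$ with}
\begin{equation}\label{eq:cub}
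\Phi_{ijk}=b_i\Phi_{jk}+b_j\Phi_{ik}+b_k\Phi_{ij}.
\end{equation}
After an affine change of coordinates, the point is $0$ and
$$\Phi(\xi)=\tfrac12|\xi|^2+C(\xi)+o(|\xi|^3),\qquad \ip{\nabla\Phi(\xi)}\xi-\Phi(\xi)=\tfrac12|\xi|^2+2C(\xi)+o(|\xi|^3),$$
where $C$ is a cubic form. Put $p=(0,-\tau^2/2)$ with small $\tau>0$. For each unit vector $e$ there is $s=\tau+O(\tau^2)$ such that the tangent plane at $\xi=se$ contains $p$. The height of this visible point is $\tau^2/2-\tau^3C(e)+o(\tau^3)$.

Take three unit vectors $e^1,e^2,e^3$ with zero sum. Let $\bar q$ be the mean of the three visible points, and $\bar C$ the mean of the values $C(e^i)$. Then
$$\tfrac12(p+\bar q)=\big(O(\tau^2),\ -\tau^3\bar C/2+o(\tau^3)\big).$$
The value of $\Phi$ at the first component is $O(\tau^4)$. If $\bar C<0$, this midpoint is interior to $K$ for small $\tau$, and so $\sigma<1/2$. Hence $\bar C\ge0$. Changing the signs of all $e^i$ gives $\bar C=0$. So the third harmonic of $C$ on the unit circle vanishes. This means that $C(\xi)$ is divisible by $|\xi|^2$, which is (\ref{eq:cub}).

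\textit{Step 3: The function $\Phi$ is $C^\infty$ on each disc where $A$ is positive definite.}\\
By Rademacher's theorem, (\ref{eq:cub}) holds almost everywhere on the disc. Contraction with $A^{-1}$ gives $\nabla\ln\det A=4b$. Put $S=(\det A)^{-3/4}A$. By (\ref{eq:cub}), the locally Lipschitz function $\ip{S(\cdot)e}e$ has zero derivative in the direction $e$ almost everywhere. Hence it is constant on segments parallel to $e$, and
$$\ip{S(\xi)(\xi-\zeta)}{\xi-\zeta}=\ip{S(\zeta)(\xi-\zeta)}{\xi-\zeta}$$
for all $\xi,\zeta$ in the disc. Given $\xi^0$, fix three points $\zeta$ such that the vectors $\xi^0-\zeta$ are pairwise non-parallel. For $\xi$ near $\xi^0$ we get a non-singular linear system for the three entries of $S(\xi)$, with data polynomial in $\xi$. So $S$ is $C^\infty$, and so is $A=(\det S)^{-3/2}S$.

\textit{Step 4: The body $K$ is an ellipsoid.}\\
We use the classical Maschke--Pick--Berwald theorem; see \cite{NP88,NS94}. For graphs it says that if a $C^\infty$ function of two variables has a non-degenerate Hessian and satisfies (\ref{eq:cub}), then its graph locally lies on a quadric.

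The surface $\partial K$ is compact and $C^2$, so the open set of its points of positive Gaussian curvature is nonempty. By Steps 2 and 3, a component $W$ of this set lies on a quadric. This quadric is an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets, so its curvature is positive everywhere. By continuity the curvature of $\partial K$ is positive on the closure of $W$. Hence $W=\partial K$, and by compactness the quadric is an ellipsoid.
\QED

We finally allow the estimates to depend on the current state. For $\varepsilon\ge0$ set
$$P^*_\varepsilon=\sup_{y\in X}\,[u(y)-u(x^0)-(1+\varepsilon)c(x^0,y)].$$

\noindent
{\bf (A2${}'$)} {\em For each $x\in X$ the function $\varphi(x,\cdot)$ is concave and continuous on $D(x)$, and $u(y)-\varepsilon c(x,y)\le\varphi(x,y)\le u(y)$ for all $y\in D(x)$.}
\medskip

Concave continuous estimates with two-sided errors of at most $\varepsilon c/2$ reduce to this case by subtracting $\varepsilon c/2$. We modify (DDM) as follows. We replace $\pi$ in the definitions of $Z$ and $\Theta$ with $\hat\pi(x,y)=\varphi(x,y)-u(x)-c(x,y)$, use rule (ii) only, and stop if $Z(z^k)=\emptyset$.

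\begin{proposition}\label{pro:2}
Let {\bf (A1)} and {\bf (A2${}'$)} hold, let $u$ be $K$-Lipschitz with $K>0$, and let $0<\rho<\sigma$. Then the modified method makes no losing moves, and
$$P\ge\frac{\rho}{1+\varepsilon}\,(P^*_\varepsilon-Kr).$$
\end{proposition}
{\bf Proof.} Each move has $\pi\ge\hat\pi\ge\Theta\ge0$. Fix $y\in X$ and put $V(x)=u(y)-u(x)-(1+\varepsilon)c(x,y)$. Suppose that $V(x)>Kr$ at the current state $x$. Then $r<\|y-x\|\le u^*-u(x^0)$. By concavity the point $z$ in (\ref{eq:ray}) satisfies
$$\hat\pi(x,z)\ge rV(x)/\|y-x\|\ge Kr^2/(u^*-u(x^0)).$$
The proof of Lemma \ref{lm:3} uses only concavity on $D(x)$, so it applies to $\varphi(x,\cdot)$. Hence the next move $(x\to x')$ has profit at least a fixed $\eta>0$. By (\ref{eq:det}),
$$V(x)-V(x')\le\hat\pi(x,x')+(1+\varepsilon)d(x,x')\le(1+\varepsilon)\pi(x,x')/\rho.$$
After finitely many such moves $V\le Kr$. Summing over them and taking the supremum over $y$ gives the assertion.
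\QED

The term $Kr$ can be made arbitrarily small by using a smaller radius.

\begin{remark}\label{rm:1}
{\em The zero share in Theorem \ref{thm:3} is due to profits that are small in comparison with the costs. Under {\bf (A1)}--{\bf (A2)}, for any finite-dimensional norm and $\varepsilon>0$, Method (GM) gives $P\ge\varepsilon P^*_\varepsilon/(2+2\varepsilon)$. Indeed, take $V$ as above and let $V(x)>0$. If $y\in D(x)$, the next move collects at least $V(x)$. Otherwise its profit satisfies $\pi\ge\varepsilon r$, and it reduces $V$ by at most $\pi+(2+\varepsilon)r\le(2+2\varepsilon)\pi/\varepsilon$. At the final state $V\le0$.}
\end{remark}

\section{Examples of Models}\label{sc:7}

\begin{example}\label{ex:2} {\bf (Power norms).}
{\em Let $1<m<\infty$, $\psi(a)=|a|^m/m$ and $\Delta(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b)$. Put
$$\sigma_m=\inf_{b\ne1}\frac{\Delta(b,1)}{\Delta(b,1)+\Delta(1,b)}=\inf_{b\neq1}\frac{|b|^m-1-m(b-1)}{m(b-1)(\psi'(b)-1)}.$$
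The quotient is positive and continuous, with limits $1/2$ at $b=1$ and $1/m$ at infinity. So $\sigma_m>0$. This scalar constant is a function of the symmetry coefficient of $\psi$, studied in \cite{BBT17,NG25}. We claim that
$$\sigma(\ell_m)=\sigma(L_m[0,1])=\lim_{n\to\infty}\sigma(\ell_m^n)=\sigma_m,$$
and that (GM) guarantees the share $\sigma_m$ in all these spaces.

By homogeneity and continuity, $\Delta(a,b)\ge\sigma_m[\Delta(a,b)+\Delta(b,a)]$ for all real $a,b$. For unit vectors we have $1-\ip{Jw}v=\int\Delta(v,w)$. Hence $1+\kappa\le1/\sigma_m$, and Proposition \ref{pro:1} applies.

For the upper bound, equip $\ell_m^n$ with the normalized counting measure and put $\mathbf 1=(1,\ldots,1)$. Fix $b\ne1$ and take the unit vector $w=\lambda(b,1,\ldots,1)$, where $\lambda=1+O(1/n)$. Then
$$\epsilon_n=1-\ip{\mathbf 1}w=\frac{\Delta(b,1)+o(1)}n,\qquad\delta_n=1-\ip{Jw}{\mathbf 1}=\frac{\Delta(1,b)+o(1)}n.$$
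The point $p=\mathbf 1/(1-\epsilon_n)$ lies in the hyperplane $\ip\cdot w=1$, which meets $B$ only at $Jw$. So $Jw$ and all its permutations belong to $Q(p)$. Their mean is $\bar q=(1-\delta_n)\mathbf 1$, and $(1-t)p+t\bar q=\mathbf 1\in B$ for
$$t=\frac{\epsilon_n}{\epsilon_n+(1-\epsilon_n)\delta_n}\to\frac{\Delta(b,1)}{\Delta(b,1)+\Delta(1,b)}.$$
The duals of $\ell_m$ and $L_m[0,1]$ contain that of $\ell_m^n$ isometrically, so the claim follows. For instance, $\sigma_2=1/2$ and $\sigma_4=(3-\sqrt3)/6$.}
\end{example}

\begin{example}\label{ex:3} {\bf (Reallocation of network capacities).}
{\em In the telecommunication model of \cite{Kon20}, a state is a vector of $n$ link capacities in a polytope $X$, and $u(x)$ is the largest total profit of flows that fit these capacities. If the profits of the flows are concave and continuous, so is $u$. Let $u$ be known precisely on the trust regions.

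If reallocation costs are given by a Euclidean norm, Method (GM) collects at least half of the full information profit, for any number of links and any radius $r$. Suppose instead that each link is charged separately, so that $c(x,y)=\sum_j\lambda_j|y_j-x_j|$ with $\lambda_j>0$ and $n\ge2$. Like every polyhedral norm, this norm is not smooth, and so $\kappa=\infty$ by Lemma \ref{lm:2}. By Theorem \ref{thm:3}, concavity alone then provides no positive share, even with randomization. A guarantee must use further properties of the data, or a profit margin as in Remark \ref{rm:1}.}
\end{example}

\section{Conclusions}

For concave utilities with precise local estimates and norm costs, the part of the profit that can be secured deterministically with local information is measured exactly by $\sigma(E)$. Memory and losing moves do not increase it. In dimension at least two it never exceeds one half, and in dimension at least three only Hilbert norms attain this value. Randomization can neither exceed one half nor make a zero share positive. We have not determined the optimal randomized share when $0<\sigma(E)<1/2$, or the two-dimensional norms with $\sigma(E)=1/2$.

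\end{document}
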